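# Reductions for Fair Classification Must Reveal the Protected Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a reduction from fair classification to cost-sensitive classification must tell the learner about the protected attribute. For demographic parity and equalized odds, we find the minimax constraint violation, with its leading constant, as a function of the sample size, the number of classifiers, the number of calls to the learner, and the leakage. With polynomially many calls, it is optimal to disclose a random subset of the attributes or, for a binary attribute under differential privacy, to use randomized response. The leak is also easy to read. Every such reduction that attains the optimal violation sends, on some instance, a cost vector from which thresholding recovers the group membership of almost everyone concerned.

## 1. Introduction

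An organization that must treat demographic groups fairly is often not allowed to know who belongs to them. One proposed remedy is to leave the protected attributes with a trusted third party, which guides the organization's training procedure (Veale & Binns, 2017).

The reductions of Agarwal et al. (2018) appear well suited to this arrangement. They call an ordinary cost-sensitive learner as a black box, and that learner needs no notion of a protected group. With $n$ examples and $N$ classifiers, they make polynomially many calls and violate the fairness constraints by $O(\sqrt{\ln N/n})$. However, they shift each example's cost by an amount determined by its group and label, so the learner can read the groups from its input. We ask whether a better reduction could obtain a smaller violation, or the same violation without this disclosure.

Existing methods for shielding the attribute are of two kinds. The first kind changes the learner, either by running it inside a secure computation (Kilbertus et al., 2018) or by requiring it to be differentially private (Jagielski et al., 2019; Alabi, 2019). The second kind leaves the learner alone and randomizes each attribute in advance (Lamy et al., 2019; Mozannar et al., 2020), which inflates the violation. A trusted reduction seems to have better options. It sees all of the attributes, so it could correlate its noise, build proxies from earlier classifiers, or hide its real calls among decoys.

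We show that none of these options helps in the worst case. Suppose that a reduction makes $T$ calls and lets the learner explain at most a fraction $r$ of the remaining variance of group membership. For demographic parity, the smallest achievable violation on a group of expected size $n_a$ is

$$
(1+o(1))\sqrt{\frac12\Big(\frac1{n_a}-\frac1n\Big)\max\Big\{\ln N,\ \frac{\ln (N/T)}{r}\Big\}}\,,
$$

and equalized odds obeys the same formula within each label. At $r=1$, this gives the best possible constant in the guarantee of Agarwal et al. for finite families. Keeping that constant while hiding half of the variance takes $N^{1/2-o(1)}$ calls. We further show that a reduction that makes $N^{o(1)}$ calls and comes within a factor $C$ of the optimum must send costs that, once their largest entries are discarded, have correlation $1/C-o(1)$ with group membership.

Zeng et al. (2024) and Hou & Zhang (2024) prove minimax rates for fair classification under smoothness assumptions, and Alabi (2019) proves lower bounds for private outputs. Ferry et al. (2023) attack the attributes through the released classifier. None of these results concerns what the learner must be told. Closest to our question, Carlini et al. (2021) show that any useful encoding of a data set for a non-private learner admits a distinguishing attack with advantage $\Omega(1/n)$. For black-box reductions, we allow interaction and obtain near-complete reconstruction and an exact tradeoff. Related barriers are known for perturbed empirical risk minimization (Neel et al., 2019) and for private gradient oracles (Menart & Nikolov, 2025).

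The question of hiding an input from an oracle goes back to Abadi et al. (1989). Our argument that one party must say a great deal unless the other says enough is in the spirit of asymmetric communication complexity (Miltersen et al., 1998; Andoni et al., 2006). We combine it with information contraction, as used in local privacy (Duchi et al., 2013; Kairouz et al., 2014; Barnes et al., 2020).

Section 2 defines reductions and their leakage. Section 3 presents an optimal reduction, the matching lower bound, and the reconstruction result. All proofs are in the appendices.

## 2. Problem Formulation

The training examples $(X_i,A_i,Y_i)_{i=1}^n$ are drawn independently from a distribution $D$. The features $X$ lie in a finite set $\mathcal X$ of arbitrary size, the attribute $A$ lies in a fixed finite set, and $Y\in\{0,1\}$. The family $\mathcal H$ is a list of at most $N$ classifiers $h:\mathcal X\to\{0,1\}$ that includes the constant $0$. We identify a randomized classifier with its probability $f:\mathcal X\to[0,1]$ of predicting $1$, and write $\mathrm{err}(f)$ for its misclassification probability.

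### 2.1 Fairness Definitions

Each constraint $j\in\mathcal J$ compares an event $\mathcal E_j$ with a larger event $\mathcal E_j^\star$ through the disparity

$$
\gamma_j(f)=\mathbb E[f(X)\mid\mathcal E_j]-\mathbb E[f(X)\mid\mathcal E_j^\star].
$$

**Example 1 (DP).** Demographic parity has one constraint for each attribute value $a$, with $\mathcal E_a=\{A=a\}$ and $\mathcal E_a^\star$ the sure event.

**Example 2 (EO).** Equalized odds (Hardt et al., 2016) has one constraint for each pair $(a,y)$, with $\mathcal E_{(a,y)}=\{A=a,Y=y\}$ and $\mathcal E^\star_{(a,y)}=\{Y=y\}$.

We treat $p_j=\mathbb P[\mathcal E_j]$ and $q_j=\mathbb P[\mathcal E^\star_j]$ as public constants with $0<p_j<q_j$. An *instance* is a pair $(D,\mathcal H)$ with these probabilities and with $\mathbb P[Y=1]=1/2$. Only the lower bounds use the last condition. The benchmark $Q^\star$ is the most accurate mixture over $\mathcal H$ whose disparities are all zero.

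Define the *scores*

$$
w_j=\frac{\mathbf 1\{\mathcal E_j\}}{p_j}-\frac{\mathbf 1\{\mathcal E_j^\star\}}{q_j},
\qquad
\sigma_j^2=\mathbb E[w_j^2]=\frac1{p_j}-\frac1{q_j},
$$

and let $w_{ij}$ be the score of example $i$. Since $\mathbb E[w_j]=0$, we have $\gamma_j(f)=\mathbb E[(f(X)-\tfrac12)w_j]$. We also write $\pi_j=p_j/q_j$ and $\omega_j=\pi_j(1-\pi_j)$.

### 2.2 Reductions and Leakage

A *reduction* is a randomized algorithm with unlimited running time. It knows $\mathcal X$, $N$, and the whole sample, but reaches $\mathcal H$ only through at most $T\ge1$ calls to the learner. A call is a vector $c\in\mathbb R^n$ from a fixed countable set, where $c_i$ is the cost of predicting $1$ on $X_i$ minus the cost of predicting $0$. The learner returns the truth table of the first $h\in\mathcal H$ that minimizes $\sum_i c_ih(X_i)$. The reduction may output any $f:\mathcal X\to[0,1]$, whether or not it is a mixture over $\mathcal H$.

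Limits are taken as $n\to\infty$, and $N$, $T$, and the privacy parameters may depend on $n$. A reduction *attains violation $v$* on constraint $j$ if there are $\zeta,\delta\to0$ such that, on every instance, with probability at least $1-\delta$,

$$
\mathrm{err}(f)\le\mathrm{err}(Q^\star)+\zeta
\qquad\text{and}\qquad
|\gamma_j(f)|\le v. \tag{1}
$$

The learner's *view* $V$ consists of the pairs $(X_i,Y_i)$, the calls, and the answers. We consider two ways of limiting what it reveals.

**Definition 1 (Leakage).** A reduction has leakage at most $r\in(0,1]$ if, on every instance and for every $j$, the indicators $G_i=\mathbf 1\{(X_i,A_i,Y_i)\in\mathcal E_j\}$ satisfy

$$
\sum_i\mathbb E\,\mathrm{Var}(G_i\mid V)\ \ge\ (1-r)\sum_i\mathbb E\,\mathrm{Var}(G_i\mid X_i,Y_i).
$$

This is a weak requirement. It concerns an observer who knows the population but nobody's attribute, and it need only hold on average over individuals. Every reduction satisfies it with $r=1$.

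**Definition 2 (Privacy; Dwork et al., 2006).** A reduction is $\varepsilon$-private if, for every $\mathcal H$ and every sample, changing one $A_i$ changes the probability of each view by at most a factor $e^\varepsilon$.

Neither definition restricts the final classifier. We will see that $\varepsilon$-privacy acts on constraint $j$ like the leakage level

$$
r_j(\varepsilon)=\frac{\omega_j}{\omega_j+\chi},
\qquad\text{where}\quad
\chi=\frac{e^\varepsilon}{(e^\varepsilon-1)^2}.
$$

## 3. Leakage of Reductions

Our results are stated in terms of

$$
v_j(r)=\sigma_j\sqrt{\frac{\max\{\ln N,\ r^{-1}\ln(N/T)\}}{2n}}\,.
$$

We assume that the family is too large to list but small enough to learn.

**Assumption 1.** We have $\ln(N/T)/\ln n\to\infty$, and $v_j(r)\to0$ at the levels $r$ under consideration.

### 3.1 Masked Grid Search

A *mask with levels* $r_j\in(0,1]$ replaces the scores of each example, independently of the other examples, by finitely-valued random scores $\tilde w_{ij}$. We require that

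$$
\mathbb E[\tilde w_{ij}\mid X_i,A_i,Y_i]=w_{ij},\qquad
\mathbb E[\tilde w_{ij}^2]\le\sigma_j^2/r_j,\qquad
|\tilde w_{ij}|=O(1/r_j),
$$

and that the levels are within constant factors of one another. We use two masks.

**Erasure.** With probability $r$, divide the example's scores by $r$, and otherwise set them to zero. All levels equal $r$. Calls computed from these scores have leakage at most $r$, because they say nothing about an erased attribute.

**Randomized response** (Warner, 1965). For a binary attribute, obtain $\tilde A_i$ by flipping $A_i$ with probability $1/(1+e^\varepsilon)$. In the scores, replace $\mathbf 1\{A_i=a\}$ by $((e^\varepsilon+1)\mathbf 1\{\tilde A_i=a\}-1)/(e^\varepsilon-1)$. This estimate is unbiased, has conditional variance $\chi$, and has magnitude at most $\sqrt{1+4\chi}$. Hence $\mathbb E[\tilde w_{ij}^2]=\sigma_j^2+\chi q_j/p_j^2$, and the levels are $r_j(\varepsilon)$. Calls computed from these scores are $\varepsilon$-private.

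Let $\widehat{\mathrm{err}}$ be the empirical error, let $\hat\gamma_j(f)=\frac1n\sum_i(f(X_i)-\frac12)w_{ij}$, and define $\tilde\gamma_j$ in the same way from the masked scores. Put $\Phi(f)=(\widehat{\mathrm{err}}(f),\tilde\gamma(f))$. Algorithm 1 extends the grid search of Agarwal et al. by requesting a list of classifiers at each grid point. The mask can badly misjudge only a few classifiers, so the average of a long list is reliable.

> **Algorithm 1** Masked grid search
>
> Set $L=\lfloor T/n^{3|\mathcal J|+5}\rfloor$ and $\kappa=\sqrt{\ln n/(n\min_jr_j)}$.
>
> 1. For each $\lambda\in\{k/n^3:k\in\mathbb Z,\ |k|\le n^3\}^{1+|\mathcal J|}$, list the $L$ prediction vectors of $\mathcal H$ on the sample with the least $\lambda^\top\Phi$, with one classifier for each. If there are fewer than $L$, list them all.
> 2. Take as candidates the average of every list of length $L$, and every listed $h$ with $\|\hat\gamma(h)-\tilde\gamma(h)\|_\infty\le2\kappa$.
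> 3. Return the mixture of candidates that minimizes $\widehat{\mathrm{err}}$ subject to $\|\tilde\gamma\|_\infty\le2\kappa$, or $0$ if there is none.

**Theorem 1.** *Let Assumption 1 hold and let $T\ge n^{3|\mathcal J|+5}$. For large $n$, Algorithm 1 makes at most $T$ calls, which depend on the attributes only through the masked scores. It attains violation $(1+o(1))\,v_j(r_j)$ on all constraints simultaneously, with excess error $O(\sqrt{\ln N/n})$.*

The proof is in Appendix A. When $L=1$, every listed classifier is already a candidate, so the output also depends on the attributes only through the masked scores.

### 3.2 Lower Bound

A mask treats each person separately. The next theorem, proved in Appendix B, shows that a reduction gains nothing by treating them jointly.

**Theorem 2.** *Fix a constraint $j$. Consider a reduction that has leakage at most $r$, or that is $\varepsilon$-private, in which case set $r=r_j(\varepsilon)$. Under Assumption 1, if it attains violation $v$ on constraint $j$, then $v\ge(1-o(1))\,v_j(r)$.*

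Thus erasure is optimal for any number of groups, and randomized response is optimal for two. The finite-sample version in Appendix B gives the same order of magnitude even if the excess error may be as large as $1/16$.

The proof uses nothing about the learner's answers except their length. It therefore covers any deterministic interface to $\mathcal H$ that returns at most $Tn^3$ bits in total. Some limit on $T$ is necessary: with $nN$ calls, a reduction can list all prediction vectors of $\mathcal H$ without consulting the attributes.

**Example 3 (DP).** For two equal groups and $T=N^\nu$ with $0<\nu<1$, the minimax violation is asymptotic to

$$
\sqrt{\max\{1,(1-\nu)/r\}\,\ln N/(2n)}.
$$

Hiding is free exactly when $r\ge1-\nu$. Here $r_j(\varepsilon)=\tanh^2(\varepsilon/2)$, so with polynomially many calls, $\varepsilon$-privacy multiplies the violation by $\coth(\varepsilon/2)$.

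**Example 4 (EO).** Let $n_{(a,y)}$ and $n_{(\star,y)}$ be the expected numbers of examples in $\mathcal E_{(a,y)}$ and $\mathcal E^\star_{(a,y)}$. For a binary attribute and polynomially many calls, the minimax violation under $\varepsilon$-privacy is asymptotic to

$$
\sqrt{\frac{\ln N}{2}\bigg(\frac1{n_{(a,y)}}-\frac1{n_{(\star,y)}}+\frac{\chi\,n_{(\star,y)}}{n_{(a,y)}^2}\bigg)}\,.
$$

The last term shows that the price of privacy falls mostly on the smaller group.

### 3.3 Reading the Attributes from the Costs

Theorem 2 measures information, so it leaves open the possibility that the leak is computationally hard to use. We now rule this out. A *trimming* of a call $c$ is a vector with entries $\tilde c_i=c_i\mathbf 1\{|c_i|\le t\}$ for some threshold $t$. We write $\cos(\cdot,\cdot)$ for the cosine of the angle between two vectors, taken to be $0$ if either is zero.

**Theorem 3.** *Fix a constraint $j$ and a constant $C\ge1$. Let Assumption 1 hold at $r=1$, and let $T=N^{o(1)}$. Suppose that a reduction attains violation $(C+o(1))\,v_j(1)$ on constraint $j$. Then there are instances, one for each $n$, on which:*

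1. *$\mathbb P[\mathcal E_j\mid X,Y]=\pi_j+o(1)$ uniformly on $\mathcal E_j^\star$.*
2. *With probability $1-o(1)$, some call $c$ has a trimming $\tilde c$ with $\cos\big(\tilde c,(w_{ij})_{i=1}^n\big)\ge1/C-o(1)$.*

*If $C=1$, the rule "$0<c_i\le t$", for this call and its threshold, identifies membership in $\mathcal E_j$ for all but $o(n)$ of the examples in $\mathcal E_j^\star$.*

On these instances, the features and labels say almost nothing about the attribute, yet the costs of an optimal reduction nearly determine it. The proof is in Appendix C, where we also show that $1/C$ cannot be improved.

The attack produces at most $nT$ candidate reconstructions. By Hoeffding's inequality, a learner can pick a good one if it knows the attributes of $k$ random individuals, where $k/\ln(nT)\to\infty$. Because the leak occurs within one call, dividing the calls among non-colluding learners does not prevent it.

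## 4. Conclusion

We found the optimal constraint violation for black-box reductions to cost-sensitive classification at every level of leakage. The rate of Agarwal et al. (2018) is optimal for finite families, and the exposure of the protected attribute in their costs cannot be removed without using more data or far more calls.

Our hard families are random. A reduction designed for one known family may do better, and so may a classifier that is given the attribute at test time. The exact constant under differential privacy with more than two groups remains open.

## A. Proof of Theorem 1

Assumption 1 implies that $1/r_j=o(n)$, so all entries of $\Phi$ are $O(n)$. It also implies that $1/n=o(\kappa)$ and $\kappa=o(v_j(r_j))$.

**Number of calls.** The objective $\lambda^\top\Phi(h)$ is affine in the predictions $h(X_i)$, so one call minimizes it. By adding large costs, we can prescribe any prefix of the prediction vector. If the answer disobeys, no classifier has that prefix.

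Following Lawler (1972), we partition the unlisted vectors into prefix classes and store the best member of each. After listing the best stored vector, we split the rest of its class into at most $n$ prefix classes. A list therefore takes at most $nL$ calls. For large $n$, the grid has at most $n^{3|\mathcal J|+4}$ points, so the total is at most $T$.

**Deviations.** The variable $(h(X_i)-\frac12)\tilde w_{ij}$ has mean $\gamma_j(h)$ and variance at most $\sigma_j^2/(4r_j)$. By Bernstein's inequality, for fixed $h$ and $j$, with probability at least $1-2e^{-x}$,

$$
|\tilde\gamma_j(h)-\gamma_j(h)|\le\sigma_j\sqrt{\frac{x}{2r_jn}}+O\Big(\frac{x}{r_jn}\Big). \tag{2}
$$

The same bound holds for $\hat\gamma_j$ with $1$ in place of $r_j$. Call $h$ *bad* if (2) fails for some $j$ at $x=\ln(n^3N/L)=(1+o(1))\ln(N/T)$. The following statements hold together with probability $1-o(1)$.

- **(i)** Every $h\in\mathcal H$ has $|\widehat{\mathrm{err}}(h)-\mathrm{err}(h)|=O(\sqrt{\ln N/n})$ and $|\hat\gamma_j(h)-\gamma_j(h)|\le(1+o(1))v_j(1)$. This follows from Hoeffding's inequality, (2) at $x=\ln(nN)$, and a union bound.
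- **(ii)** At most $L/n^2$ classifiers are bad. This follows from Markov's inequality, since their expected number is at most $2|\mathcal J|L/n^3$.
- **(iii)** For each $h^\star$ in the support of $Q^\star$, both $\hat\gamma(h^\star)$ and $\tilde\gamma(h^\star)$ are within $\kappa$ of $\gamma(h^\star)$. By Carathéodory's theorem, we may take the support to have at most $|\mathcal J|+2$ members, so Chebyshev's inequality suffices.

Every candidate $g$ then satisfies

$$
|\tilde\gamma_j(g)-\gamma_j(g)|\le(1+o(1))\,v_j(r_j). \tag{3}
$$

For a list average, (2) covers the members that are not bad, and by (ii) the others contribute $O(1/n)$. For a classifier that passes the test in step 2, (3) follows from (i).

**Feasibility.** Fix $h^\star$ in the support of $Q^\star$ and a grid point $\lambda$. If the list for $\lambda$ contains the prediction vector of $h^\star$, then by (iii) the corresponding classifier is a candidate. Otherwise, the list has length $L$ and each member is at least as good as $h^\star$, so its average is too. In both cases some candidate $g$ has $\lambda^\top\Phi(g)\le\lambda^\top\Phi(h^\star)$.

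By rounding to the grid, the same inequality holds up to $O(n^{-2})$ for every $\lambda$ with $\|\lambda\|_1\le1$. By the separating hyperplane theorem, $\Phi(h^\star)$ is within $O(n^{-2})$, in the maximum norm, of the convex hull of the vectors $\Phi(g)$. Hence so is $\Phi(Q^\star)$.

By (iii), $\|\tilde\gamma(Q^\star)\|_\infty\le\kappa$. Step 3 is therefore feasible, with value at most $\widehat{\mathrm{err}}(Q^\star)+O(n^{-2})$. The error bound follows from (i), and the violation bound follows from (3). ∎

## B. Proof of Theorem 2

From now on we fix $j$ and drop it from the notation. We deduce Theorem 2 from the following finite-sample statement.

**Theorem 4.** *Let $n\ge3$, $N>Tn^6$, $0<\beta\le1/2$, and $0<v\le\beta^2(1-\pi)/32$. Suppose that on every instance, a reduction satisfies (1) with $\zeta=\beta^2/4$ with probability at least $1-\delta$. Suppose also that it has leakage at most $r$, or is $\varepsilon$-private with $r=r(\varepsilon)$. Then, with $\delta'=2\delta+2/n$,*

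$$
\frac{2nv^2}{(1-\beta)^9\sigma^2}\ \ge\ \max\bigg\{\frac1r\Big((1-\delta')\ln\frac N{Tn^6}-2\Big),\ \ (1-\delta')\ln\frac N{n^6}-2\bigg\}.
$$

**The hard instances.** In our instances, accuracy creates a disparity that only one hidden classifier can cancel. Let $m=n^3$ and $\theta=2\pi v/(1-\beta)^3$, so that $\theta\le\beta^2\omega/2$. Let $X=(z,u,z')$ be uniform on $\{\pm1\}\times[m]\times\{\pm1\}$, and let $\mathbb P[Y=1\mid X]=1/2+z/4$. Given $\mathcal E^\star$, the pair $(u,z')$ is uniform and independent of $z$, and $z$ has mean $\bar z\in\{0,\pm1/2\}$.

For $\xi\in\{\pm1\}^m$, define

$$
s_\xi(x)=z'\xi_u,\qquad
b(x)=\pi+\theta\,\frac{1-\beta}{\beta}\cdot\frac{z-\bar z}{1-\bar z^2},\qquad
\eta_\xi(x)=b(x)-\theta s_\xi(x).
$$

Both $b$ and $\eta_\xi$ are within $2\theta/\beta\le\beta\omega$ of $\pi$. Therefore

$$
b(1-b),\ \ \eta_\xi(1-\eta_\xi)\ \in\ [(1-\beta)\omega,\ (1+\beta)\omega]. \tag{4}
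$$

Under $D_\xi$, an example in $\mathcal E^\star$ belongs to $\mathcal E$ with probability $\eta_\xi(X)$. Under $D_0$, this probability is $b(X)$. All remaining choices of the attribute are made independently of $X$, in the prescribed proportions. Since $b$ and $\eta_\xi$ have mean $\pi$ on $\mathcal E^\star$, these distributions have the required group probabilities. Under each of them, every other disparity is a fixed multiple of $\gamma$.

Let $h_0=(1+z)/2$, $h_\xi=(1+s_\xi)/2$, and $\Delta(f)=\mathbb E[zf(X)]$. Call $f$ *accurate* if $\Delta(f)\ge\beta(1-\beta)/2$.

**Lemma 1 (Accuracy and fairness).** *Under $D_0$, the output is accurate with probability at most $\delta$. Under $D_\xi$, if $\mathcal H$ contains $h_0$ and $h_\xi$, it is accurate with probability at least $1-\delta$.*

*Proof.* Under $D_\xi$, we have $\mathrm{err}(f)=(1-\Delta(f))/2$ and

$$
\gamma(f)=\frac1\pi\,\mathbb E[f\cdot(\eta_\xi-\pi)\mid\mathcal E^\star]
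=\frac\theta\pi\Big(\frac{1-\beta}\beta\,\Delta(f)-\mathbb E[fs_\xi\mid\mathcal E^\star]\Big).
$$

Under $D_0$, the last term is absent, so an accurate $f$ has $\gamma(f)\ge v/(1-\beta)>v$.

Under $D_\xi$, the mixture $f=\beta h_0+(1-\beta)h_\xi$ has $\Delta(f)=\beta/2$ and $\mathbb E[fs_\xi\mid\mathcal E^\star]=(1-\beta)/2$, so it is exactly fair. Any classifier whose error is at most $\beta^2/4$ larger is accurate. ∎

Let $K=N-3$ and $\mathcal H=(0,h_0,h_{\xi^1},\dots,h_{\xi^K})$, where the $\xi^k$ are independent and uniform. We compare three experiments that use this family.

- In the *null* experiment, the distribution is $D_0$.
- In the *absent* experiment, it is $D_\xi$ for a fresh uniform $\xi$.
- In the *planted* experiment, it is $D_{\xi^k}$ for a uniform index $k$.

The variable $W=(X_i,Y_i)_{i=1}^n$ has the same law in all three. Call $W$ *spread* if $u_1,\dots,u_n$ are distinct, which fails with probability at most $1/(2n)$. Given a spread $W$, the signs $s_i=s_\xi(X_i)$ are independent and uniform. The null and absent experiments then give the same joint law to $\mathcal H$ and the attributes. We write $S$ for the set of examples in $\mathcal E^\star$, $b_i=b(X_i)$, and $\eta_i=\eta_\xi(X_i)$.

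The next two lemmas concern a protocol between a randomized party that holds the attributes and a deterministic party that holds $\mathcal H$. Both know $W$. Let $\Pi$ be the transcript, and let $I_W$ be the mutual information $I(\xi;\Pi\mid\mathcal H)$ in the absent experiment for the given value of $W$.

**Lemma 2 (Detection requires information).** *Fix $W$. Suppose that, once the attributes and the first party's coins are fixed, $\Pi$ takes at most $e^R-1$ values. For any $M>1$, every randomized test that uses $(\mathcal H,\Pi)$ to distinguish the absent and planted experiments has error probabilities that sum to at least*

$$
1-\frac{I_W+1}{\ln M}-\sqrt{\frac{2MR}{K}}\,.
$$

*Proof.* Under $D_\xi$, a transcript $\tau$ has probability $g_\tau(\mathcal H)\phi_\tau(\xi)$. Here $g_\tau$ indicates that the answers in $\tau$ are those given by $\mathcal H$, and $\phi_\tau$ is the probability that the first party sends its messages in $\tau$ when fed those answers. Let $\ell_\tau$ be $\phi_\tau$ divided by its average over $\xi$, ignoring transcripts for which that average is zero. The factorization has two consequences.

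- The likelihood ratio of $(\mathcal H,\tau)$, planted to absent, is $\frac1K\sum_k\ell_\tau(\xi^k)$.
- In the absent experiment, the posterior of $\xi$ given $(\mathcal H,\tau)$ has density $\ell_\tau$ with respect to the uniform law. Thus $I_W=\mathbb E\ln\ell_\Pi(\xi)$.

All expectations below refer to the absent experiment. Let $\bar\ell_\tau=\ell_\tau\mathbf 1\{\ell_\tau\le M\}$, and let $\mu_\tau\le1$ be its uniform average. Since $x\ln(1/x)\le1$, the negative part of $\ln\ell_\Pi(\xi)$ has mean at most $1$. Markov's inequality, applied to the positive part, gives

$$
\mathbb E\mu_\Pi=\mathbb P[\ell_\Pi(\xi)\le M]\ge1-\frac{I_W+1}{\ln M}\,.
$$

Now let $Z_\tau=\mu_\tau-\frac1K\sum_k\bar\ell_\tau(\xi^k)$. For fixed $\tau$, the summands are independent and nonnegative, with second moment at most $M$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{\lambda Z_\tau}\le e^{\lambda^2M/(2K)}$ for all $\lambda>0$.

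Condition on the attributes and the coins, which are independent of $\mathcal H$. Summing over the possible transcripts gives $\mathbb Ee^{\lambda(Z_\Pi)_+}\le e^{R+\lambda^2M/(2K)}$. By Jensen's inequality and the best choice of $\lambda$, we obtain $\mathbb E(Z_\Pi)_+\le\sqrt{2MR/K}$.

Finally, the two error probabilities of any test sum to at least

$$
\mathbb E\min\Big\{1,\ \frac1K\sum_k\ell_\Pi(\xi^k)\Big\}\ \ge\ \mathbb E\big[\mu_\Pi-(Z_\Pi)_+\big].\qquad∎
$$

**Lemma 3 (Information requires leakage).** *If the view $(W,\Pi)$ has leakage at most $r$, or is $\varepsilon$-private with $r=r(\varepsilon)$, then*

$$
\bar I:=\mathbb E\big[I_W\mathbf 1\{W\text{ is spread}\}\big]\ \le\ \frac{\theta^2nqr}{2\omega(1-\beta)^3}\ =\ \frac{2nrv^2}{(1-\beta)^9\sigma^2}\,.
$$

*Proof.* The equality follows from $\sigma^2=\omega/(q\pi^2)$. Fix a spread $W$. The transcript depends on $\xi$ only through the independent signs $(s_i)_{i\in S}$, so the chain rule gives

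$$
I_W\le\sum_{i\in S}I(s_i;\Pi\mid s_{-i},\mathcal H).
$$

Fix $i$, $s_{-i}$, and $\mathcal H$. Let $P_1$ and $P_0$ be the laws of $\Pi$ given $G_i=1$ and $G_i=0$. They do not depend on $s_i$. For $0<x<1$, put

$$
P_x=xP_1+(1-x)P_0,\qquad U_x=\frac{P_1-P_0}{P_x},\qquad F_i(x)=\mathbb E_{P_x}[U_x^2].
$$

The function $F_i=\sum_\tau(P_1(\tau)-P_0(\tau))^2/P_x(\tau)$ is convex in $x$. By Bayes' rule, the posterior mean of $s_i$ is $-\theta U_{b_i}(\Pi)$. By (4), its magnitude is at most $\theta/(b_i(1-b_i))\le\beta^2$.

The relative entropy between a sign with mean $x$ and a uniform sign is

$$
\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ \in\ \Big[\frac{x^2}2,\ \frac{x^2+x^4}2\Big]. \tag{5}
$$

The information about $s_i$ is therefore at most $\frac12(1+\beta^4)\theta^2F_i(b_i)$. Since $\eta_i$ averages to $b_i$ over $s_i$, convexity yields

$$
I_W\le\tfrac12(1+\beta^4)\,\theta^2\sum_{i\in S}\mathbb E[F_i(\eta_i)\mid W]. \tag{6}
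$$

*Leakage.* On the instance $(D_\xi,\mathcal H)$, Bayes' rule gives $\mathbb E[G_i\mid V]-\eta_i=\eta_i(1-\eta_i)U_{\eta_i}(\Pi)$. By Definition 1, the law of total variance, and (4),

$$
\sum_i\mathbb E\big[\mathbf 1\{i\in S\}\,(\mathbb E[G_i\mid V]-\eta_i)^2\big]\le rnq(1+\beta)\omega.
$$

By (4) again, the sum in (6), integrated over spread $W$, is at most $rnq(1+\beta)/((1-\beta)^2\omega)$. The claim follows because $(1+\beta)(1+\beta^4)\le1/(1-\beta)$.

*Privacy.* Here $e^{-\varepsilon}\le P_1/P_0\le e^\varepsilon$, so

$$
-\frac{e^\varepsilon-1}{x+(1-x)e^\varepsilon}\ \le\ U_x\ \le\ \frac{e^\varepsilon-1}{xe^\varepsilon+1-x}\,.
$$

Under $P_x$, the variable $U_x$ has mean zero, so its second moment is at most the product of the magnitudes of these endpoints. That product is $1/(x(1-x)+\chi)$. By (4), $F_i(\eta_i)\le r/((1-\beta)\omega)$, and the claim follows from (6). ∎

*Proof of Theorem 4.* Take the reduction's transcript and append one bit that says whether its output is accurate. This raises $I_W$ by at most $\ln2<1$. Each call has at most $2^m+2$ possible answers, so Lemma 2 applies with $R=T(m+1)$. Set $M=N/(Tn^6)$. For $n\ge3$, we have $\sqrt{2MR/K}\le1/n$.

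Use the appended bit as the test, and integrate over spread $W$, where the absent and null experiments agree. Lemmas 1 and 2 give

$$
2\delta\ \ge\ 1-\frac1{2n}-\frac{\bar I+2}{\ln M}-\frac1n\,,
$$

where $\bar I$ refers to the transcript without the extra bit. Hence $\bar I\ge(1-\delta')\ln M-2$, and Lemma 3 gives the first bound.

For the second bound, let the first party send all of the attributes and let the second party send nothing. The test simulates the reduction and checks whether its output is accurate. The same argument applies with $R=1$, $M=N/n^6$, and $r=1$. ∎

*Proof of Theorem 2.* Suppose that $v\le\rho\,v_j(r)$ along a subsequence, for a constant $0<\rho<1$. By increasing $v$, we may assume equality. For each fixed $\beta$, the hypotheses of Theorem 4 eventually hold. Assumption 1 then gives $\rho^2\ge(1-\beta)^9$, which is false for small $\beta$. ∎

## C. Proof of Theorem 3

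Fix $0<\beta<1/6$ and use the instances of Appendix B with $v=(C+o(1))v_j(1)$, so that $\theta\to0$. We work in the absent experiment and condition on $W$ being spread, which changes probabilities by $o(1)$.

On the sample, the classifiers $h_{\xi^k}$ give $K$ independent uniform *patterns* in $\{\pm1\}^n$. Say that $s=(s_i)_{i=1}^n$ *wins* a call $c$ if $c^\top s$ is strictly smaller than the value of every pattern.

**Some call is won.** Run the reduction a second time, with the same sample and coins, after appending $h_\xi$ to the end of $\mathcal H$. If $s$ wins no call of the first run, the two runs coincide. By Lemma 1, the first output is accurate with probability $o(1)$ and the second with probability $1-o(1)$. Hence $s$ wins some call of the first run with probability $1-o(1)$.

**Winning requires a large deviation.** By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of $\{\pm1\}^n$. A subset of uniform measure at least $N^{-1+\beta/2}$ misses all patterns with probability at most $\exp(-KN^{-1+\beta/2})$. Since $N$ is superpolynomial in $n$, with probability $1-o(1)$ every halfspace of at least that measure contains a pattern. That is, the patterns form a net in the sense of Haussler & Welzl (1987). We assume this from now on.

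We measure halfspaces by Cramér's tilting method. Given $c$, let $\alpha=-\lambda c$ with $\lambda>0$, and define

$$
\Gamma(s)=\sum_i(\alpha_is_i-\ln\cosh\alpha_i).
$$

This is the log-density, relative to the uniform law, of the product law with means $\tanh\alpha_i$. As $\lambda$ grows, the relative entropy of that law increases continuously from $0$ toward $|\mathrm{supp}\,c|\ln2$.

Let $d=(1-\beta)\ln N$. If $|\mathrm{supp}\,c|\ln2\le d$, the minimizers of $c^\top s$ form a halfspace of measure at least $e^{-d}$. It contains a pattern, so $c$ cannot be won.

Otherwise, choose $\lambda$ so that the relative entropy is $d$. Under the tilted law, $\Gamma$ has mean $d$. By (5), its variance is

$$
\sum_i\frac{\alpha_i^2}{\cosh^2\alpha_i}\le\sum_i\tanh^2\alpha_i\le2d.
$$

By Chebyshev's inequality, $|\Gamma-d|\le2\sqrt d$ with tilted probability at least $1/2$. The halfspace $\{\Gamma\ge d-2\sqrt d\}$ thus has uniform measure at least $\frac12e^{-d-2\sqrt d}$, so for large $n$ it contains a pattern. Winning $c$ therefore requires

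$$
\Gamma(s)\ge d-2\sqrt d\ge(1-2\beta)\ln N. \tag{7}
$$

**A large deviation requires correlation.** Condition on the sample, $\mathcal H$, and the coins. These determine all calls of the first run. The signs $s_i$ remain independent, with means

$$
\bar s_i=-\theta\,\frac{G_i-b_i}{b_i(1-b_i)}\,\mathbf 1\{i\in S\}=o(1).
$$

Coordinate $i$ contributes the following amount to $\ln\mathbb Ee^{\beta\Gamma(s)}$:

$$
\ln\big(\cosh\beta\alpha_i+\bar s_i\sinh\beta\alpha_i\big)-\beta\ln\cosh\alpha_i .
$$

If $|\alpha_i|>\beta$, this is at most $|\bar s_i|-\psi(|\alpha_i|)$, where $\psi(x)=\beta\ln\cosh x-\ln\cosh\beta x$. The function $\psi$ is strictly increasing on $[0,\infty)$ and $\psi(0)=0$. The contribution is thus at most $o(1)-\psi(\beta)$, which is negative for large $n$.

If $|\alpha_i|\le\beta$, then $\ln\cosh\alpha_i\ge(1-\beta)\alpha_i^2/2$. By Hoeffding's lemma, the contribution is at most $\beta(\alpha_i\bar s_i-(1-2\beta)\alpha_i^2/2)$.

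Let $\tilde c$ be the trimming of $c$ at $t=\beta/\lambda$, and let $\rho=\max\{\cos(\tilde c,-\bar s),0\}$. Summing the contributions, with $x=\lambda\|\tilde c\|_2$, gives

$$
\ln\mathbb Ee^{\beta\Gamma(s)}
\le\beta\Big(\rho\|\bar s\|_2\,x-\frac{1-2\beta}2x^2\Big)
\le\frac{\beta\rho^2\|\bar s\|_2^2}{2(1-2\beta)}\,.
$$

Say that $c$ is *revealing* if $\rho^2\|\bar s\|_2^2\ge2(1-2\beta)(1-3\beta)\ln N$. By (7) and Markov's inequality, any other call is won with probability at most $N^{-\beta^2}$. Since $TN^{-\beta^2}\to0$, some call is revealing with probability $1-o(1)$.

This event depends only on the sample, $\mathcal H$, and the coins, so it also has probability $1-o(1)$ in the null experiment. By averaging, the same holds for some fixed $\mathcal H$. We take $(D_0,\mathcal H)$ as our instance. It satisfies the first claim because $b=\pi+o(1)$.

**The correlation.** For $i\in S$, we have $w_i=(G_i-\pi)/p$, and $w_i=0$ otherwise. Hence $-\bar s_i=(1+o(1))(\theta p/\omega)w_i$ uniformly in $i$. With probability $1-o(1)$, we also have $\|w\|_2^2=(1+o(1))n\sigma^2$, and then

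$$
\|\bar s\|_2^2=(1+o(1))\frac{\theta^2nq}{\omega}=(1+o(1))\frac{2C^2\ln N}{(1-\beta)^6}\,.
$$

A revealing call therefore has $\cos(\tilde c,w)\ge(1-6\beta)/C-o(1)$. This holds for every fixed $\beta$, so letting $\beta\to0$ sufficiently slowly proves the second claim.

**Reconstruction.** Let $B\subseteq S$ be the set of examples on which the rule "$\tilde c_i>0$" errs. On $B$ we have $\tilde c_iw_i\le0$, so the Cauchy–Schwarz inequality gives

$$
\sum_{i\in B}w_i^2\le\big(1-\cos^2(\tilde c,w)\big)\|w\|_2^2 .
$$

When $C=1$, the right-hand side is $o(n)$. Since $|w_i|\ge\omega/p$ on $S$, we conclude that $|B|=o(n)$. ∎

**Tightness.** Run Algorithm 1 with erasure at $r=1/C^2$ and polynomial $T$. By Theorem 1, it attains violation $(C+o(1))v_j(1)$. Consider any instance that satisfies the first claim of Theorem 3. With probability $1-o(1)$, the retained coordinates of $w$ have norm $(1/C+o(1))\|w\|_2$.

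Given $W$, the erased set, and the retained attributes, the calls are fixed. The erased coordinates are independent and bounded, with means $o(1)$. By Hoeffding's inequality and a union bound over the at most $nT$ nonzero trimmings, they contribute $o(1)$ to every cosine. So with probability $1-o(1)$, no trimming has cosine above $1/C+o(1)$.
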